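# Separating Adam from AdaGrad under Non-uniform Smoothness: A Tight Barrier for Non-increasing Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare AdaGrad and Adam on non-convex objectives under the $(L_0,L_1)$-smooth condition and affine noise variance. Let $\Delta$ be the initial gap and $D_0$ the additive noise level. We prove that every optimizer with fixed momentum and non-increasing coordinate-wise learning rates needs $\tilde\Omega(\Delta^2L_1^2D_0/\varepsilon^4)$ iterations to reach gradient norm $\varepsilon$, even in dimension two and with $L_0=0$. The bound covers AdaGrad, AdaGrad-Norm and AMSGrad under every choice of learning rate and conditioner. SGD already attains it, so tuned AdaGrad gains at most logarithmic factors over tuned SGD. In contrast, coordinate-wise Adam needs only $\mathcal O(\Delta L_0D_0/\varepsilon^4+\Delta L_1D_0/\varepsilon^3)$ iterations for small $\varepsilon$, with no dependence on the dimension. When $L_0=0$, the two optimizers are therefore separated in the exponent: $\varepsilon^{-3}$ against $\varepsilon^{-4}$. The same gap separates Adam from AMSGrad at equal momentum parameters, and SGD with tuned momentum from SGD.

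## 1 Introduction

AdaGrad (Duchi et al., 2011) and Adam (Kingma and Ba, 2015) both rescale each coordinate by a statistic of past stochastic gradients $g_t$. Both have the form
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=w_t-P_tm_t,\qquad m_0=0, \tag{1}
$$
where $P_t$ is a diagonal matrix of learning rates.

| Algorithm 1: AdaGrad | Algorithm 2: Adam |
|---|---|
| $\beta_1=0$, and $\eta,\nu_0>0$ | $0\le\beta_1\le\beta_2<1$, $\ \eta,\lambda>0$, $\ v_0=0$ |
| $\nu_t=\nu_{t-1}+g_t^{\odot2}$ | $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{\odot2}$ |
| $P_t=\mathrm{diag}(\eta/\sqrt{\nu_t})$ | $P_t=\mathrm{diag}(\eta/(\sqrt{v_t}+\lambda))$ |

AdaGrad's learning rates can only fall, whereas Adam's can recover. Theory has mostly treated the first property as an asset. Reddi et al. (2018) imposed it on Adam to obtain AMSGrad, which replaces $v_t$ by its running maximum. Wang et al. (2023) built their auxiliary function on it and proved that AdaGrad-Norm converges under $(L_0,L_1)$-smoothness and affine noise variance. They interpreted this as an advantage over SGD, and asked how AdaGrad compares with Adam under the same condition.

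The known answers are partial. Wang et al. (2024) show that a scalar version of Adam attains the leading term $\Delta L_0D_0/\varepsilon^4$. Crawshaw and Liu (2025) prove a lower bound of order $\Delta^2L_1^2D_0/\varepsilon^4$ for a decorrelated variant of AdaGrad-Norm with a restricted initial conditioner. For the original AdaGrad, the $L_1$-dependent part of their bound is only $\tilde\Omega(\Delta^2L_1^2/\varepsilon^2)$. These results leave room for a better tuning of AdaGrad, or a better rule of the same kind, to match Adam.

**Is a non-increasing learning rate itself the obstacle?**

**Contributions.** We show that it is, for every fixed momentum parameter.

- We prove a lower bound for all optimizers of the form (1) with non-increasing learning rates, however these rates are computed from the gradients (Theorem 1).
- We give a dimension-free upper bound for AdaGrad and SGD that matches it up to logarithms (Theorem 2).
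- We show that Adam passes the barrier in two ways. With fixed $(\beta_1,\beta_2)$, the recovery of its learning rates suffices (Theorem 3). With $\beta_1$ tuned close to one, its momentum suffices and the bound is dimension-free (Theorem 4).

**Organization of this paper.** Section 2 fixes the setting, and Section 3 explains the hard instance. Section 4 proves the lower bound. Sections 5 and 6 treat AdaGrad and Adam, with proofs in the appendices. Section 7 discusses related works.

## 2 Preliminary

**Notations.** The norm is Euclidean, $f^*=\inf f$, and $G_t=\nabla f(w_t)$. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$. AdaGrad-Norm and Adam-Norm replace $g_t^{\odot2}$ by $\|g_t\|^2$. Adam is taken without bias correction. Constants $c,C$ and those in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

**Assumptions.** We use the two assumptions of Wang et al. (2023), with $L_0,D_0\ge0$, $L_1>0$ and $D_1\ge1$.

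**Assumption 1 ($(L_0,L_1)$-smooth condition).** The function $f:\mathbb R^d\to\mathbb R$ is differentiable and $f(w_1)-f^*\le\Delta$. Whenever $\|w-w'\|\le1/L_1$,
$$\|\nabla f(w)-\nabla f(w')\|\le(L_0+L_1\|\nabla f(w)\|)\|w-w'\|.$$

**Assumption 2 (Affine noise variance).** For all $t$, $\mathbb E_tg_t=G_t$ and $\mathbb E_t\|g_t\|^2\le D_0+D_1\|G_t\|^2$.

The case $D_1=1$ is bounded variance. An optimizer *succeeds in $T$ iterations* if, on every instance satisfying both assumptions, $\min_{t\le T}\|G_t\|\le\varepsilon$ with probability at least $3/4$. Its hyperparameters may depend on $\varepsilon$, $d$ and all constants in the assumptions. We abbreviate
$$
b=1-\beta_1,\quad \alpha=1-\beta_2,\quad \Lambda=L_1+\frac{L_0}{\varepsilon},\quad R=\frac{\Delta L_1}{\varepsilon},\quad S=D_1+\frac{D_0}{\varepsilon^2},
$$
and $W=\ln\big(e+R(1+D_0/\varepsilon^2)\big)$. We assume $\varepsilon\le2\Delta\Lambda$, since otherwise $\|G_1\|\le\varepsilon$ by Lemma 2. Our benchmark is the complexity of mini-batch normalized SGD under bounded variance,
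$$
N^\star=\frac{\Delta(L_0+L_1\varepsilon)}{\varepsilon^2}\Big(1+\frac{D_0}{\varepsilon^2}\Big).
$$

**Definition 1.** An optimizer of the form (1) is *monotone* if each $P_t$ is a diagonal matrix determined by $t,g_1,\dots,g_t$, and $P_1\succeq P_2\succeq\dots\succeq0$ on every gradient sequence.

Examples are AdaGrad, AdaGrad-Norm, their decorrelated variants, AMSGrad, and SGD with any non-increasing schedule, with or without momentum.

## 3 Motivation of the hard landscape

Rescale so that $\varepsilon$ and $L_1$ are of order one, and let $\sigma^2$ be the noise variance. Consider a valley of length $R$ whose floor has unit slope. Assumption 1 lets its walls reach any polynomial height within a logarithmic width. Behind each wall we place a long slope leading away from the valley. An optimizer that jumps over a wall then meets no small gradient for a long time.

Noise of variance $\sigma^2$ can produce a sample of size about $\sigma\sqrt t$ within $t$ steps. We direct this noise across the valley. To stay inside, the optimizer must answer that sample with a learning rate of about $1/(\sigma\sqrt t)$. The valley runs diagonally, so this constrains both coordinates.

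A monotone optimizer must keep the reduced rate. It covers a distance of about $\sqrt T/\sigma$ in $T$ steps, which forces $T\gtrsim R^2\sigma^2$. Adam also reduces its rate on a large sample, but only temporarily.

There is one difficulty. With unequal rates in the two coordinates, an optimizer can turn bounces between the walls into forward motion. We bound this motion by the total variation of the imbalance between the rates. Monotonicity makes that variation logarithmic.

## 4 A lower bound for non-increasing learning rates

**Theorem 1.** Suppose that $d\ge2$ and $R\ge CW^2/(1-\beta_1)^3$. For every monotone optimizer, there is an instance satisfying Assumptions 1 and 2 with $L_0=0$ and $D_1=1$ on which, with probability at least $9/10$,
$$
\|\nabla f(w_t)\|>\varepsilon\qquad\text{for all}\qquad t\le\frac{c(1-\beta_1)^2}{W^3}\cdot\frac{\Delta^2L_1^2}{\varepsilon^2}\Big(1+\frac{D_0}{\varepsilon^2}\Big).
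$$

**Remark 1.** The instance belongs to the class for every $L_0\ge0$ and $D_1\ge1$. The law of its noise depends only on the current point. It uses the rare large samples that Assumption 2 allows, and we do not claim the bound for noise whose norm is at most $\sqrt{D_0}$ almost surely.

**Proof of Theorem 1.** The objective depends only on the first two coordinates $w^{(1)},w^{(2)}$. Put $x=(w^{(1)}+w^{(2)})/\sqrt2$ and $y=(w^{(1)}-w^{(2)})/\sqrt2$.

Write the two learning rates as $p_t(1\pm\kappa_t)$, with $p_t\ge0$ and $|\kappa_t|\le1$. Then $p_t$ is non-increasing, and
$$
\begin{aligned}
y_{t+1}-y_t&=-p_t(\kappa_tm_t^x+m_t^y),\\
x_{t+1}-x_t&=-p_t(m_t^x+\kappa_tm_t^y)=\kappa_t(y_{t+1}-y_t)-p_t(1-\kappa_t^2)m_t^x .
\end{aligned}\tag{2}
$$

Stage I builds the instance. Stage II shows that an optimizer that crosses a wall fails. Stage III shows that one that stays between the walls is slow.

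**Stage I: Constructing the instance.** Let $s(z)=1/(1+e^{-z})$.

**Lemma 1.** Let $X>0$. Let $\psi:\mathbb R\to[0,\infty)$ vanish on $(-\infty,0]$ and satisfy $\psi'=\sinh h$, where $h$ is piecewise linear and 1-Lipschitz. Put $z_\pm=X-x\pm4y$ and
$$
\Phi(x,y)=\sum_{\pm}\Big[\ln(1+e^{z_\pm})+\psi(\pm y)\,s(z_\pm)\Big].
$$
Then $\Phi$ is non-negative, even in $y$, and $(0,K_0)$-smooth for an absolute constant $K_0\ge1$. At points of $\Omega=\{x\le X+3|y|\}$ with $y\ge0$,
$$
\tfrac12\le|\Phi_x|\le3,\qquad \Phi_y=s_+\cdot(\psi'(y)+\zeta)\quad\text{for some } s_+\in[\tfrac12,1],\ \zeta\in[0,8]. \tag{3}
$$

*Proof.* Let $y\ge0$, $s_\pm=s(z_\pm)$ and $q=\psi(y)s_+(1-s_+)$. Then
$$
\Phi_x=-(s_++s_-+q),\qquad \Phi_y=4(s_+-s_-+q)+\psi'(y)s_+ .
$$
Thus $s_+$, $s_-$, $q$ and $|\psi'|s_+$ are all at most $5\|\nabla\Phi\|$.

We have $|s''|\le s'\le s$ and $|\psi''|\le\cosh h\le1+|\psi'|$. So every second derivative of $\Phi$ is bounded by a constant times the sum of these four quantities. Hence $\|\nabla^2\Phi\|\le K\|\nabla\Phi\|$ outside finitely many lines, with $K$ absolute. Grönwall's inequality and continuity give $(0,2K)$-smoothness.

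In $\Omega$ we have $z_+\ge y$, so $s_+\ge1/2$ and $1-s_+\le e^{-y}$. Since $\psi(y)\le\cosh y-1\le e^y$, we get $q\le s_+$. Together with $s_-\le s_+$, this proves (3). ∎

Set $X=R/(16K_0)$ and $\sigma^2=D_0/(16\varepsilon^2)$. The final objective is a translate of
$$w\mapsto\frac{4\varepsilon K_0}{L_1}\Phi\Big(\frac{L_1w}{K_0}\Big).$$
It is $(0,L_1)$-smooth and has gradient $4\varepsilon\nabla\Phi$. Rescaling preserves monotonicity. It therefore suffices to run the optimizer on $\Phi$, with initial value at most $4X$ and noise variance at most $\sigma^2$, and to keep $w_1,\dots,w_T$ in $\Omega$. Here
$$
A_0=10\ln\big(X(1+\sigma)\big),\qquad T=\big\lfloor c_0\,b^2X^2(1+\sigma^2)/A_0^3\big\rfloor,
$$
and $c_0$ is a small absolute constant.

We have $A_0\le10W$. By choosing $C$ large, we may assume
$$
X\ge C_0A_0^2/b^3,\qquad 1/b\le X\le e^{A_0/10},\qquad 1\le T\le e^{A_0/5},\qquad \sigma\sqrt T\le e^{A_0/5}, \tag{4}
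$$
where $C_0$ and $A_0$ are as large as needed.

*The initial point.* Start at $(x_1,y_1)=(0,\operatorname{arsinh}X)$, so that $y_1<A_0$. We will have $h(r)=r$ on $[0,A_0]$. This gives $\psi'(y_1)=X$, $\psi(y_1)\le X$ and $\Phi(x_1,y_1)\le4X$.

The oracle will be exact at this point. So the first step is determined before we choose the rest of $h$. By (2) and (3),
$$\ell:=y_1-y_2\ge p_1b(X/2-3)\ge p_1bX/4 .$$
Put $A=\max\{A_0,\ell/4\}$. Then
$$
p_1\le\frac{16A}{bX}. \tag{5}
$$
If $A>A_0$, then $y_2<-3A$.

*The walls.* Let $B=\operatorname{arsinh}(26/b)\le A$ and $H=be^A/100$. Define $h$ on $[0,\infty)$ as follows:

- it rises with slope $1$ from $h(0)=0$ to $h(A)=A$;
- it falls with slope $-1$ to the value $-B$, and stays there until $r=H$;
- it returns to $0$ with slope $1$, and then stays at $0$.

The total rise of $\psi$ is $2(\cosh A-1)\ge e^A-2$. Its total descent is at most $(26/b)(H+B)\le0.52e^A$. So $\psi\ge0$, and Lemma 1 applies. Moreover $|\psi'|\le e^A/2$, and (3) gives
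$$
-26/b\le\Phi_y\le-9/b\qquad\text{on }\ \Omega\cap\{3A\le y\le H\}. \tag{6}
$$

*The noise.* The oracle is exact at the initial point and wherever $|y|>3A$. Elsewhere it adds to the $y$-component the noise
$$
\iota\,\varsigma\min\{U^{-1/2},\sqrt T\},\qquad \varsigma^2=\frac{\sigma^2}{1+\ln T}.
$$
Here $\iota$ is a fresh uniform sign and $U$ is a fresh uniform variable on $(0,1)$. This noise has mean zero and variance $\sigma^2$.

Let $\mathcal C=\{x\le X,\ |y|\le3A\}\subset\Omega$. If $w_1,\dots,w_t\in\Omega$, then $|m_t^x|\le3$. If they lie in $\mathcal C$, then also $|m_t^y|\le e^A/2+8+e^{A/5}\le e^A$.

**Stage II: An optimizer that crosses a wall stays in $\Omega$.** Suppose that $w_1,\dots,w_t\in\mathcal C$ and $|y_{t+1}|>3A$. By reflection, assume $y_{t+1}>3A$. This step increased $y$, so $m_t^y<3$ by (2). Since $p_1\le A$,
$$
x_{t+1}\le X+(y_{t+1}+3A)+3p_1\le X+3y_{t+1}.
$$
Thus $w_{t+1}\in\Omega$.

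Now let $t<i<T$, and suppose that $w_{t+1},\dots,w_i$ lie in $\Omega\cap\{3A<y\le H\}$. The oracle is exact there. By (6) and induction, $m_i^y\le3\beta_1-9\le-6$. Therefore
$$
y_{i+1}-y_i\ge p_i(|m_i^y|-3)\ge0,\qquad x_{i+1}-x_i\le p_i(|m_i^y|+3)\le3(y_{i+1}-y_i).
$$
So $w_{i+1}\in\Omega$ and $y_{i+1}>3A$.

It remains to check that $y_{i+1}\le H$, including the case $i=t$. By (6), $|m_j^y|\le\beta_1^{j-t}|m_t^y|+26/b$ for $t\le j\le i$. With (2) and (5), this gives
$$
y_{i+1}\le3A+\frac{16A}{b^2X}\big(|m_t^y|+29T\big).
$$

- If $A>A_0$, then $t=1$ and $|m_1^y|\le X+8$. By (4), the right side is at most $500Ae^{0.4A}\le e^{0.9A}/100\le H$.
- If $A=A_0$, the right side is at most $3A+32Ae^A/(b^2X)$. This is at most $H$ because $X\ge C_0A^2/b^3$.

Hence all iterates up to time $T$ lie in $\Omega$. In particular, the theorem holds when $A>A_0$.

**Stage III: An optimizer that stays between the walls is slow.** Let $A=A_0$, so that $p_1\le1$. We show that on an event of probability at least $9/10$, the following implication holds for all $t<T$:
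$$
w_1,\dots,w_t\in\mathcal C\ \text{ and }\ |y_{t+1}|\le3A\quad\Longrightarrow\quad x_{t+1}\le X. \tag{7}
$$
Together with Stage II, this completes the proof.

*The learning rates have a small sum.* Under the premise of (7), every step $i\le t$ satisfies
$$
p_i|m_i^y|\le|y_{i+1}-y_i|+3p_i\le7A. \tag{8}
$$
Let $(\iota_j,U_j)$ be the variables used at the $j$-th noisy step, taken at time $i$. Call $j$ *aligned* if $\iota_j$ is the sign of $\beta_1m_{i-1}^y+b\,\Phi_y(w_i)$, with the sign of zero taken positive. In that case
$$|m_i^y|\ge b\varsigma\min\{U_j^{-1/2},\sqrt T\}.$$
The alignment indicators are independent fair coins, independent of the $U_j$. If there are fewer than $T$ noisy steps, extend both sequences by independent draws.

Suppose first that $\sigma\ge1$. Let $U_j'$ be the smallest $U_l$ over aligned $l\le j$, and put
$$Y_j=\frac{7A}{b\varsigma}\Big(\sqrt{U_j'}+T^{-1/2}\Big).$$
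If no $l\le j$ is aligned, put $U'_j=0$ and $Y_j=1$ instead. By (8) and monotonicity, the value of $p_i$ at the $j$-th noisy step is at most $Y_j$ whenever $i\le t$.

Since $\Pr(U_j'>u)\le(1-u/2)^j$, we have $\mathbb E\sqrt{U_j'}\le\sqrt{2/j}$. Using $\varsigma^2\ge\sigma^2/A$, we obtain
$$
\mathbb E\sum_{j\le T}Y_j\le1+\frac{28A\sqrt T}{b\varsigma}\le1+28\sqrt{2c_0}\,X .
$$
If $\sigma<1$, put $Y_j=p_1$. Then $\sum_{j\le T}Y_j\le32c_0X$ by (5). In both cases, for small $c_0$, Markov's inequality gives $\sum_{j\le T}Y_j\le X/12$ with probability at least $9/10$. We work on this event.

*Bouncing gains little.* Both learning rates are non-increasing, so $|p_i\kappa_i-p_{i+1}\kappa_{i+1}|\le p_i-p_{i+1}$. When $p_{i+1}>0$, it follows that
$$
|\kappa_i-\kappa_{i+1}|\le\frac{2(p_i-p_{i+1})}{p_i}\le2\ln\frac{p_i}{p_{i+1}}. \tag{9}
$$

Let $i_0\le t$ be the last time at which the iterate equals the initial point. Then $x_{i_0}=0$, and all steps in $(i_0,t]$ are noisy.

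The steps in $[i_0,t]$ with $p_i<e^{-2A}$ move $x$ by at most $Te^{-2A}(e^A+3)\le1$ in total. The remaining steps form an interval $I$. By (9), the total variation of $\kappa$ on $I$ is at most $4A$. Summation by parts and $|y_i|\le3A$ give
$$
\sum_{i\in I}\kappa_i(y_{i+1}-y_i)\le3A(2+4A)\le18A^2 .
$$
The second line of (2) now yields $x_{t+1}\le1+18A^2+3(1+X/12)\le X$. This proves (7). ∎

## 5 The complexity of AdaGrad

For AdaGrad, the lower bound gains a factor $D_1$ and is then tight.

**Theorem 2.** The following hold for AdaGrad, AdaGrad-Norm and constant-step SGD.

(a) With suitable hyperparameters, each succeeds in $\mathcal O\big((\Delta L_0+\Delta^2L_1^2)S/\varepsilon^2\big)$ iterations, in every dimension.

(b) If $d\ge2$ and $R\ge CW^2$, no choice of hyperparameters succeeds in fewer than $c\,\Delta^2L_1^2S/(W^3\varepsilon^2)$ iterations.

The proof is in Appendix C. When $L_0\le\Delta L_1^2$, the two bounds agree up to the factor $W^3$. When $L_0>\Delta L_1^2$, part (a) is the classical rate for $L_0$-smooth objectives.

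**Remark 2.** Part (a) uses a large $\nu_0$, for which AdaGrad is close to SGD. By part (b), no other tuning gains more than logarithms. The advantage of AdaGrad-Norm found by Wang et al. (2023) thus concerns tuning: its admissible learning rates do not depend on $\Delta$.

## 6 Convergence of Adam over non-uniformly smooth landscapes

We first keep $(\beta_1,\beta_2)$ fixed and tune only $\eta$ and $\lambda$. Let $k=d$ for Adam and $k=1$ for Adam-Norm. Put $J=k(b/\alpha)^3D_1^2$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and suppose that $b(D_1-1)\le c/J$. There are $\eta,\lambda$ such that
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|\le3\varepsilon\qquad\text{for all}\qquad T\ge C\,\frac{J(1+bJ)}{\alpha}\,N^\star .
$$

Applying the theorem with $\varepsilon/12$ and using Markov's inequality shows that Adam succeeds within the same order of iterations.

The factor in front of $N^\star$ does not involve $\Delta,L_0,L_1,D_0$ or $\varepsilon$. Under bounded variance the condition on $b$ is empty, so the theorem covers RMSProp and the default pair $(0.9,0.999)$. For general $D_1$ one may take $b=\alpha=c/(kD_1^3)$. The over-parameterized regime $D_0=0$ is included.

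For coordinate-wise Adam, this factor grows polynomially with $d$. Tuning the momentum removes it. Define
$$
\bar\Delta=24\Delta,\qquad \bar L=2L_0+2L_1^2\bar\Delta,\qquad \bar G=\sqrt{2\bar L\bar\Delta}=\Theta\big(\sqrt{\Delta L_0}+\Delta L_1\big).
$$

**Theorem 4.** With suitable hyperparameters, Adam and SGD with momentum both succeed, in every dimension, in
$$
\mathcal O\left(\frac{\Delta(L_0+L_1\varepsilon)}{\varepsilon^2}\Big(\frac{D_0}{\varepsilon^2}+\frac{D_1\bar G}{\varepsilon}\Big)\right)
$$
iterations. This is $\mathcal O(N^\star)$ whenever $\varepsilon\le D_0/(D_1\bar G)$.

Both proofs are in Appendix D. Theorem 4 also shows that Theorem 1 must depend on $1-\beta_1$, because SGD with momentum is monotone. Combining the four theorems gives the separations.

**Corollary 1.** Fix $\Delta,L_1,D_0>0$, $L_0=0$, $D_1=1$ and $d\ge2$. As $\varepsilon\to0$, the following hold.

(i) Optimally tuned AdaGrad, AdaGrad-Norm and SGD with a non-increasing schedule need $\tilde\Theta(\varepsilon^{-4})$ iterations. Tuned Adam and tuned SGD with momentum need $\mathcal O(\varepsilon^{-3})$, uniformly in $d$.

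(ii) For every fixed pair $0\le\beta_1\le\beta_2<1$, AMSGrad needs $\tilde\Omega(\varepsilon^{-4})$ iterations for all $\eta,\lambda$. Adam with tuned $\eta,\lambda$ needs $\mathcal O(\varepsilon^{-3})$. If instead $D_0=0$, these bounds are $\tilde\Omega(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-1})$.

The constants here depend on the fixed parameters. For general $L_0$, AdaGrad's lower bound exceeds $N^\star$ by a factor $\tilde\Omega\big(\Delta L_1^2/(L_0+L_1\varepsilon)\big)$.

**Remark 3.** Both theorems tune $\lambda$ to the problem, and they say nothing about a negligible $\lambda$. In Theorem 3, $\lambda$ is of order $\varepsilon+D_0/\varepsilon$ for fixed $d,D_1,\beta_1,\beta_2$, and the denominator acts as a temporary soft clipping. In Theorem 4, $\lambda$ is large enough that the gain comes from momentum alone. Theorem 1 gives monotone optimizers the same freedom to tune their conditioner.

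## 7 Related works

**Lower bounds under non-uniform smoothness.** Zhang et al. (2020) introduced the $(L_0,L_1)$-smooth condition. They also introduced the argument that large steps fail on a steep function while small steps are slow on a flat one. Crawshaw and Liu (2025) applied this argument to three AdaGrad variants, and theirs is the work closest to Theorem 1. Their bounds hold even for bounded noise, but concern specific update rules and use a dimension that grows with the horizon.

Our instance combines the steep and flat functions in one planar landscape, which lets it handle arbitrary adaptive rules. The effect of a rare large sample on AdaGrad also drives the negative results of Chezhegov et al. (2024). Kovalev (2026) separates a clipped scalar AdamW from SGD and AdaGrad-Norm in a different, non-smooth convex model.

For general algorithms, the $L_0$ part of $N^\star$ is optimal (Carmon et al., 2020; Arjevani et al., 2023). Liang and Luo (2026) show that mini-batch normalized SGD is optimal jointly in $L_0$, $L_1$ and $\varepsilon$. Our proofs do not use these lower bounds.

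**Convergence of AdaGrad and Adam.** Faw et al. (2023) analyzed AdaGrad-Norm concurrently with Wang et al. (2023). Adam has been studied under non-uniform smoothness by Li et al. (2023b), Jin et al. (2026) and Vaswani et al. (2026).

The work closest to Section 6 is Wang et al. (2024). Besides their stochastic bound for scalar Adam, they separate it from momentum gradient descent in the noiseless setting. Theorems 3 and 4 treat coordinate-wise Adam and obtain the term $\Delta L_1D_0/\varepsilon^3$, which gives the stochastic separation in the exponent. Their negative result for SGD with momentum concerns the expected gradient norm, whereas Theorem 4 holds in probability.

**Techniques.** Stopping at a level set follows Li et al. (2023a), and Theorem 2(a) sharpens their argument for SGD. Stopping at the first small gradient follows Wang et al. (2024). Tracking the gradient by the momentum follows Cutkosky and Mehta (2020). The clipping level $D_0/\varepsilon$ appears in Koloskova et al. (2023). The energy used for Theorem 4 is the classical one for the heavy ball of Polyak (1964).

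## 8 Conclusion

Under non-uniform smoothness, optimizers with non-increasing learning rates and fixed momentum pay a price quadratic in $\Delta L_1/\varepsilon$, and Adam pays a linear one. This answers the comparison proposed by Wang et al. (2023) in terms of tuned worst-case complexity. It remains open whether the barrier extends to non-diagonal monotone preconditioners such as full-matrix AdaGrad. The best dependence on $d$ in Theorem 3 is also unknown.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chezhegov et al. Gradient clipping improves AdaGrad when the noise is heavy-tailed. Preprint, 2024.
- M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. *ICLR*, 2025.
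- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- M. Faw, L. Rout, C. Caramanis, S. Shakkottai. Beyond uniform smoothness: a stopped analysis of adaptive SGD. *COLT*, 2023.
- R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.
- D. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*, 2023.
- D. Kovalev. Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522, 2026.
- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023a.
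- H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023b.
- Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- S. Vaswani, Y. Sun, R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.
- B. Wang, H. Zhang, Z.-M. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: simple proofs and relaxed assumptions. *COLT*, 2023.
- B. Wang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, W. Chen. On the convergence of Adam under non-uniform smoothness: separability from SGDM and beyond. Preprint, 2024.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. *ICLR*, 2020.

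## Appendix A. Table of complexity bounds

The table shows the terms that involve $L_1$, for $D_1=1$ and $d\geq 2$. Here $R=\Delta L_1/\varepsilon$ and $S=1+D_0/\varepsilon^2$.

| Optimizer | Bound | Scope | Source |
|---|---|---|---|
| Decorrelated AdaGrad-Norm | $\Omega(R^2S)$ | restricted $\nu_0$, large $d$ | Crawshaw and Liu (2025) |
| AdaGrad | $\tilde\Omega(R^2)$ | $\nu_0\le D_0$, large $d$ | Crawshaw and Liu (2025) |
| Every monotone optimizer | $\tilde\Omega(R^2S)$ | fixed $\beta_1$ | Theorem 1 |
| AdaGrad, AdaGrad-Norm, SGD | $\tilde\Theta(R^2S)$ | best tuning | Theorem 2 |
| Adam | $\mathcal O(RS)$ | fixed $d,\beta_1,\beta_2$ | Theorem 3 |
| Adam, SGD with momentum | $\mathcal O(RS+R^2)$ | tuned $\beta_1$, any $d$ | Theorem 4 |

## Appendix B. Preparations

Let $\bar f=\min\{f-f^*,\bar\Delta\}$ and $L(w)=L_0+L_1\|\nabla f(w)\|$.

**Lemma 2.** Under Assumption 1, the following hold.

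(a) If $\|z\|\le1/L_1$, then $f(w+z)\le f(w)+\langle\nabla f(w),z\rangle+\frac12L(w)\|z\|^2$.

(b) We have $\|\nabla f(w)\|^2\le2L(w)(f(w)-f^*)$. In particular, $\|\nabla f(w)\|\le\max\{\varepsilon,\,2\Lambda(f(w)-f^*)\}$.

(c) If $f(w)-f^*\le\bar\Delta$, then $\|\nabla f(w)\|\le\bar G$, and for every $z\in\mathbb R^d$,
$$\bar f(w+z)\le\bar f(w)+\langle\nabla f(w),z\rangle+\bar L\|z\|^2 .$$

*Proof.* Part (a) follows by integrating along the segment. For (b), take $z=-\nabla f(w)/L(w)$ in (a) when the gradient is non-zero. Then note that $L(w)\le\Lambda\|\nabla f(w)\|$ if $\|\nabla f(w)\|\ge\varepsilon$.

For (c), part (b) gives $L_1\|\nabla f(w)\|\le L(w)/2+L_1^2\bar\Delta$. So $L(w)\le\bar L$ and $\|\nabla f(w)\|\le\bar G$. If $\|z\|\le1/L_1$, the inequality follows from (a). Otherwise $\frac12\bar L\|z\|^2\ge\bar\Delta\ge\bar f(w+z)$, while
$$
\bar f(w)+\langle\nabla f(w),z\rangle+\tfrac12\bar L\|z\|^2\ge\bar f(w)-\frac{\|\nabla f(w)\|^2}{2\bar L}\ge0 .
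$$
Adding the two inequalities proves the claim. ∎

**Lemma 3.** For any vectors $n_1,\dots,n_N$,
$$
\sum_{t=1}^N\langle n_t,g_t\rangle=\sum_{t=1}^N\langle n_t,m_t\rangle+\frac{\beta_1}{b}\Big(\langle n_N,m_N\rangle+\sum_{t<N}\langle n_t-n_{t+1},m_t\rangle\Big).
$$

*Proof.* Substitute $g_t=m_t+\frac{\beta_1}{b}(m_t-m_{t-1})$ and sum by parts, using $m_0=0$. ∎

## Appendix C. Analysis of AdaGrad

**Proof of Theorem 2(a).** Choose
$$
\gamma=\frac1{4\bar LS},\qquad T=\Big\lceil\frac{16\Delta}{\gamma\varepsilon^2}\Big\rceil,\qquad \nu_0\ge16T\bar G^2S^2,\qquad\eta=\gamma\sqrt{\nu_0}.
$$
For SGD, use the step size $\gamma$. Let $\tau$ be the first $t$ such that $\|G_t\|\le\varepsilon$, or $\bar f(w_t)=\bar\Delta$, or $t=T+1$. Put
$$Q=\sum_{t<\tau}\|g_t\|^2,\qquad \Sigma=\mathbb E\sum_{t<\tau}\|G_t\|^2 .$$
The event $\{t<\tau\}$ is determined before $g_t$ is drawn, so $\mathbb EQ\le S\Sigma$.

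Since $1-(1+z)^{-1/2}\le\sqrt z$ for $z\ge0$, we have $0\preceq\gamma I-P_t\preceq\gamma\sqrt{Q/\nu_0}\,I$ for $t<\tau$. Summing Lemma 2(c) and using $\sum_{t<\tau}\|g_t\|\le\sqrt{TQ}$ gives
$$
\bar f(w_\tau)\le\Delta-\gamma\sum_{t<\tau}\langle G_t,g_t\rangle+\big(\gamma\bar G\sqrt{T/\nu_0}+\bar L\gamma^2\big)Q .
$$
Taking expectations, $\mathbb E\bar f(w_\tau)+\gamma\Sigma/2\le\Delta$. Hence $\Pr(\bar f(w_\tau)=\bar\Delta)\le1/24$ and $\Pr(\tau=T+1)\le\Sigma/(T\varepsilon^2)\le1/8$. Outside these two events, $\tau\le T$ and $\|G_\tau\|\le\varepsilon$. ∎

**Proof of Theorem 2(b).** Consider the optimizer obtained by multiplying each gradient by $D_1$ before passing it to the given one. It is monotone with $\beta_1=0$. Apply Theorem 1 to it, with $D_0/D_1$ in place of $D_0$. This gives an objective, an oracle $g$, and an integer horizon $T_0$ with $D_1T_0\ge cR^2S/W^3$.

Define a new oracle that returns $D_1g$ with probability $1/D_1$, and zero otherwise. It is unbiased, and its second moment is at most $D_0+D_1\|\nabla f\|^2$.

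A zero gradient leaves the state of the given optimizer unchanged. So its run on the new oracle is the run from Theorem 1 with pauses inserted. By Markov's inequality, with probability at least $19/20$, fewer than $T_0$ of the first $D_1T_0/20$ calls use $g$. The optimizer therefore fails within that many iterations with probability at least $17/20$. ∎

## Appendix D. Analysis of Adam

The index $j$ runs over $k$ blocks. These are the coordinates for Adam, and the whole vector for Adam-Norm. Write
$$
u_{t,j}=\frac{m_{t,j}}{\sqrt{v_{t,j}}+\lambda},\qquad \rho=\frac b\alpha\ge1,\qquad V_t=\rho\sum_jv_{t,j}=\beta_2V_{t-1}+b\|g_t\|^2 .
$$
Then $w_{t+1}=w_t-\eta u_t$. Jensen's inequality and $\beta_1\le\beta_2$ give $\|m_{t,j}\|^2\le\rho v_{t,j}$. Therefore
$$
\|m_t\|^2\le V_t,\qquad v_{t,j}\le V_t,\qquad \|u_t\|\le\min\{\sqrt{k\rho},\ \|m_t\|/\lambda\}. \tag{10}
$$

### D.1 Proof of Theorem 3

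Set
$$
a=\frac1{240},\qquad U=\sqrt{k\rho},\qquad\theta=\frac a{\rho D_1},\qquad\delta=\frac{a\theta}U,
$$
so that $\delta^2=a^4/J$. With $c=a^4$, the hypothesis reads $b(D_1-1)\le\delta^2$. Choose
$$
\Gamma_*=\varepsilon+\Big(1+\frac b{\delta^2}\Big)\frac{D_0}\varepsilon,\qquad\lambda=\frac{\Gamma_*}\theta,\qquad\eta=\frac{\delta\alpha}{\Lambda U}.
$$
Define
$$
\Gamma_t=\varepsilon+\|G_t\|,\quad M_t=\max\{\Gamma_t,\Gamma_*\},\quad c_t=\frac\theta{M_t},\quad\omega_t=\frac{\Gamma_t}{M_t^2},\quad\Psi_t=c_t\Gamma_t^2,
$$
and $\Sigma=\mathbb E\sum_t\Psi_t$. All sums run over $t\le T$.

Call step $t$ *large* if $\Gamma_t>\Gamma_*$, and *small* otherwise. On small steps $c_t=1/\lambda$. On large steps $c_t\le1/\lambda$ and $c_t\Gamma_t=\theta$.

**Stage I: Bounding the moving averages.** By (10), every step has length at most $\delta\alpha/\Lambda\le1/L_1$. Assumption 1 gives
$$
\|G_{t+1}-G_t\|\le\Lambda\eta\|u_t\|\min\{\Gamma_t,\Gamma_{t+1}\}\le\delta\alpha\min\{\Gamma_t,\Gamma_{t+1}\}. \tag{11}
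$$
In particular, all expectations below are finite, and
$$\omega_{t+1}\le(1+\delta\alpha)^3\omega_t\le(1+\alpha/2)\omega_t.$$
Since $\varepsilon\Gamma_*\le\Gamma_tM_t$, Assumption 2 gives
$$
\mathbb E_t\|g_t\|^2\le2D_1\Gamma_tM_t,\qquad b\,\mathbb E_t\|g_t-G_t\|^2\le2\delta^2\Gamma_tM_t. \tag{12}
$$

Suppose that $Y_t\ge0$ satisfies $\mathbb E_tY_t\le(1-r)Y_{t-1}+rz\Gamma_tM_t$ for constants $r\in[\alpha,1]$ and $z\ge0$. With $\omega_0=\omega_1$, we get
$$\mathbb E\,\omega_tY_t\le(1-r/2)\,\mathbb E\,\omega_{t-1}Y_{t-1}+rz\,\mathbb E\Psi_t/\theta.$$
Summing over $t$ yields
$$
\mathbb E\sum_t\omega_tY_t+\frac1r\mathbb E\,\omega_TY_T\le\frac2r\omega_1Y_0+\frac{2z}\theta\Sigma. \tag{13}
$$

First take $Y_t=V_t$, $r=\alpha$ and $z=2\rho D_1$. This gives
$$
\theta^2\Big(\mathbb E\sum_t\omega_tV_t+\frac1\alpha\mathbb E\,\omega_TV_T\Big)\le4a\Sigma. \tag{14}
$$

Next let $e_t=m_t-G_t$, with $G_0=G_1$. Then $e_t=\beta_1(e_{t-1}+G_{t-1}-G_t)+b(g_t-G_t)$. By convexity, (11) and (12),
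$$
\mathbb E_t\|e_t\|^2\le\beta_1\|e_{t-1}\|^2+\frac{\|G_t-G_{t-1}\|^2}b+b^2\,\mathbb E_t\|g_t-G_t\|^2\le\beta_1\|e_{t-1}\|^2+3b\delta^2\Gamma_tM_t .
$$
So (13) gives $\mathbb E\sum_t\omega_t\|e_t\|^2\le2\Gamma_1/b+6\delta^2\Sigma/\theta$. On a large step, $2\|e_t\|\le\delta\Psi_t/\theta+\omega_t\|e_t\|^2/\delta$.

Collect the errors in
$$
E_t=a\Psi_t+\theta^2\omega_tV_t+U\|e_t\|\,\mathbf 1\{t\text{ is large}\}.
$$
Using $U\delta/\theta=a$ and $U/(b\delta)\le1/(\eta\Lambda)$, we obtain
$$
\mathbb E\sum_tE_t\le9a\Sigma+\frac{\Gamma_1}{\eta\Lambda}. \tag{15}
$$

**Stage II: Comparing Adam with a clipped gradient.** Let $n_t=c_tG_t$. We claim that
$$
\langle G_t,u_t\rangle\ge\langle n_t,m_t\rangle-\tfrac14c_t\|G_t\|^2-E_t. \tag{16}
$$
On a small step, (10) gives $\|u_t-m_t/\lambda\|\le V_t/\lambda^2$. Since $\Gamma_t/\lambda^2=\theta^2\omega_t$, the claim follows.

On a large step,
$$
\langle G_t,u_t\rangle\ge\frac{\|m_t\|^2}{\lambda+\sqrt{V_t}}-U\|e_t\|\ge\|n_t\|\|m_t\|-\tfrac14\|n_t\|^2\big(\lambda+\sqrt{V_t}\big)-U\|e_t\| .
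$$
Here $\lambda\|n_t\|^2\le c_t\|G_t\|^2$, and $\|n_t\|^2\sqrt{V_t}\le c_t^2\Gamma_t(V_t+\Gamma_t^2)=\theta^2\omega_tV_t+\theta\Psi_t$. This proves (16).

Two further terms are bounded by $E_t$:
$$
\tfrac12\Lambda\eta\Gamma_t\|u_t\|^2\le E_t,\qquad \tfrac1b\|n_{t+1}-n_t\|\|m_t\|\le E_t. \tag{17}
$$
The first left side is at most $\Gamma_tV_t/\lambda^2$ on a small step, and at most $\delta U\Gamma_t=a\Psi_t$ on a large step.

For the second, note that $\|n_{t+1}-n_t\|\le2c_t\|G_{t+1}-G_t\|$. By (11), the left side is at most $2\delta c_t\Gamma_t\|u_t\|\|m_t\|/U$. This is at most $\theta^2\omega_tV_t$ on a small step, and at most $2\delta\theta(\Gamma_t+\|e_t\|)\le E_t$ on a large step.

**Stage III: Summing the descent inequality.** Sum Lemma 2(a) over $t$, using $L(w_t)\le\Lambda\Gamma_t$. Then apply (16), Lemma 3, (17) and $\mathbb E_t\langle n_t,g_t\rangle=c_t\|G_t\|^2$. The result is
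$$
\frac34\mathbb E\sum_tc_t\|G_t\|^2\le\frac{\Delta-\mathbb E[f(w_{T+1})-f^*]}\eta+3\,\mathbb E\sum_tE_t+\frac1b\mathbb E\|n_T\|\|m_T\|. \tag{18}
$$

We have $2\|n_T\|\|m_T\|\le\Gamma_T+\theta^2\omega_TV_T$. By (14), the last term of (18) is at most $\mathbb E\Gamma_T/(2\alpha)+2a\Sigma$.

Lemma 2(b) gives $\Gamma_t/\Lambda\le2(\varepsilon/\Lambda+f(w_t)-f^*)$. Recall also that $\varepsilon/\Lambda\le2\Delta$. Thus $\Gamma_1/\Lambda\le6\Delta$, and
$$
\frac{\eta\Gamma_T}{2\alpha}\le\frac{\delta\Gamma_{T+1}}\Lambda\le2\Delta+f(w_{T+1})-f^* .
$$
With (15), the right side of (18) is at most $21\Delta/\eta+29a\Sigma$.

Now $\Psi_t\le2c_t\|G_t\|^2+2\varepsilon^2/\lambda$ and $29a\le1/8$. Hence $\Sigma\le84\Delta/\eta+3T\varepsilon^2/\lambda$. On the other hand, $\Psi_t=\Gamma_t\min\{\Gamma_t,\Gamma_*\}/\lambda\ge\varepsilon\Gamma_t/\lambda$. Therefore
$$
\frac1T\sum_t\mathbb E\|G_t\|\le2\varepsilon+\frac{84\lambda\Delta}{\eta\varepsilon T}.
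$$
Finally, $\lambda/\eta=a\Gamma_*\Lambda/(\delta^2\alpha)$, so $\lambda\Delta/(\eta\varepsilon^2)=\mathcal O\big(J(1+bJ)N^\star/\alpha\big)$. ∎

### D.2 Proof of Theorem 4

We may assume $\|G_1\|>\varepsilon$, so that $\varepsilon<\bar G$. Put $\bar S=D_0/\varepsilon^2+D_1\bar G/\varepsilon$, and choose $\beta_1=\beta_2=\beta=1-\alpha$ with
$$
\alpha=\frac1{300\bar S},\quad\gamma=\frac\alpha{\Lambda\varepsilon},\quad T=\Big\lceil\frac{600\Delta}{\gamma\varepsilon^2}\Big\rceil,\quad\lambda^2\ge12(1+\alpha T)(D_0+D_1\bar G^2),\quad\eta=\gamma\lambda .
$$
This $T$ has the stated order. Since $\Lambda\bar G\ge L_0+L_1\bar G\ge\bar L/2$, we have $\gamma\bar L\le1/8$. For SGD with momentum and step size $\gamma$, read the proof with $v_t=0$ and $V_t=0$; it does not use the first inequality of (10) or the bound $\sqrt{k\rho}$.

Let $\tau$ be the first $t$ such that $\|G_t\|\le\varepsilon$, or $\bar f(w_t)=\bar\Delta$, or $V_{t-1}>\lambda^2$, or $t=T+1$. Put $N=\tau-1\ge1$ and $\Sigma=\mathbb E\sum_{t\le N}\|G_t\|$.

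For $t\le N$, the quantity $s_t^2=\mathbb E_t\|g_t\|^2$ satisfies $s_t\le\lambda$ and $\alpha s_t^2\le\varepsilon\|G_t\|/300$. Also $\mathbb EV_N\le\lambda^2/12$.

**Stage I: Bounding the energy.** Let $a_{t,j}=\sqrt{v_{t,j}}+\lambda$ and $K_t=\lambda\langle m_t,u_t\rangle$. Then
$$
\lambda^2\|u_t\|^2\le K_t,\qquad\|m_t\|^2\le\big(1+\sqrt{V_t}/\lambda\big)K_t .
$$
Since $a_{t,j}\ge\sqrt\beta\,a_{t-1,j}$, Young's inequality gives $2\beta\lambda\langle m_{t-1},u_t\rangle\le\beta K_t+K_{t-1}$. Using $\alpha g_t=m_t-\beta m_{t-1}$, we get
$$
\lambda\langle g_t,u_t\rangle\ge\frac{K_t-K_{t-1}}{2\alpha}+\frac{K_t}2. \tag{19}
$$

Let $\tilde a_t$ and $\tilde u_t$ be the values that $a_t$ and $u_t$ would take if $g_t=0$. They are determined by the past, and $\|\tilde u_t\|\le\|u_{t-1}\|$. Moreover,
$$
u_{t,j}-\tilde u_{t,j}=\frac{\alpha g_{t,j}-(a_{t,j}-\tilde a_{t,j})\tilde u_{t,j}}{a_{t,j}},\qquad0\le a_{t,j}-\tilde a_{t,j}\le\sqrt\alpha\,\|g_t\| .
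$$
Since $\mathbb E_t\langle g_t-G_t,\tilde u_t\rangle=0$, the Cauchy–Schwarz inequality gives, for $t\le N$,
$$
\lambda\,\mathbb E_t\langle g_t-G_t,u_t\rangle\le\alpha s_t^2+\frac{\sqrt{\alpha K_{t-1}}\,s_t^2}\lambda\le\frac{K_{t-1}}8+3\alpha s_t^2. \tag{20}
$$
Apply Lemma 2(c) with $z=-\gamma\lambda u_t$, insert (19) and (20), and sum over $t\le N$. This gives
$$
\mathbb E\bar f(w_\tau)+\frac\gamma{2\alpha}\mathbb EK_N+\frac\gamma4\mathbb E\sum_{t\le N}K_t\le\Delta+\frac{\gamma\varepsilon\Sigma}{100}. \tag{21}
$$

**Stage II: Converting the energy bound into a gradient bound.** For $t\le N$, let $n_t=G_t/\|G_t\|$. If $t<N$, then $V_t\le\lambda^2$, so $\|m_t\|^2\le2K_t$. Also
$$
\|n_{t+1}-n_t\|\le2\Lambda\|w_{t+1}-w_t\|\le2\alpha\|m_t\|/\varepsilon .
$$
For a step of length at most $1/L_1$, the first inequality follows from Assumption 1 and $\|G_t\|>\varepsilon$. For a longer step, it holds because its right side exceeds $2$.

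Now apply Lemma 3 and the bound $\|m_t\|\le\varepsilon/4+\|m_t\|^2/\varepsilon$. We obtain
$$
\sum_{t\le N}\langle n_t,g_t\rangle\le\frac{\|m_N\|}\alpha+\sum_{t<N}\Big(\frac{\|G_t\|}4+\frac{6K_t}\varepsilon\Big).
$$
The left side has expectation $\Sigma$. By Cauchy–Schwarz and $\mathbb E\sqrt{V_N}\le\lambda$,
$$\mathbb E\|m_N\|\le\sqrt{2\,\mathbb EK_N}\le\varepsilon/2+\mathbb EK_N/\varepsilon .$$
Combining these with (21) gives
$$
\frac34\Sigma\le\frac\varepsilon{2\alpha}+\frac{24\Delta}{\gamma\varepsilon}+\frac{24}{100}\Sigma .
$$
Since $\varepsilon/\alpha=1/(\gamma\Lambda)\le2\Delta/(\gamma\varepsilon)$, it follows that $\Sigma\le50\Delta/(\gamma\varepsilon)$. Then (21) gives $\mathbb E\bar f(w_\tau)\le2\Delta$.

By Markov's inequality, each of the events $\{\tau=T+1\}$, $\{\bar f(w_\tau)=\bar\Delta\}$ and $\{V_N>\lambda^2\}$ has probability at most $1/12$. Outside them, $\tau\le T$ and $\|G_\tau\|\le\varepsilon$. ∎
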